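# A Komlós–Banaszczyk Bound for Quadratic Polynomials, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 11K38, 05D40, 60G42, 68W20

Keywords: Combinatorial discrepancies, quadratic forms, randomized rounding, discrete martingales

**Abstract**

Randomized rounding brings a quadratic function of $n$ signs to within about a standard deviation of its mean. We prove a bound which is often far smaller and which holds for many functions at once. Let $f:\{-1,1\}^n\to\mathbb R^m$ be a non-constant polynomial map of degree at most two, and let $\sigma^2$ and $\Delta$ be the largest eigenvalue and the trace of its influence matrix. A random point misses the mean of $f$ by about $\sqrt\Delta$ in the Euclidean norm. We show that for every norm some point misses it by only $O(\sigma w\ln^{11/2}(2\Delta/\sigma^2))$, where $w$ is the Gaussian mean of the norm. For the maximum norm the error is $O(\sigma\ln^6(2\Delta/\sigma^2))$ for every $m$, and a randomized algorithm attains it in polynomial time in real arithmetic. Up to the logarithmic factors, this carries Banaszczyk's theorem and the Komlós bound from linear to quadratic functions. The analogous statement for degree four is false. We give applications to matrix balancing, spectral sums and simultaneous graph bisection.

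## 1 Introduction

For linear functions, well chosen signs are much better than random signs. Spencer [21] showed this for set systems. Banaszczyk [2] proved that vectors $v_1,\dots,v_n\in\mathbb R^m$ of Euclidean length at most one have, for every norm, a signed sum of norm $O(w)$. Here $w$ is the expected norm of a standard Gaussian vector. For the maximum norm Komlós conjectured the bound $O(1)$, which was recently proved by Guo, Fang and Lu [11]; see also [15]. The Matrix Spencer conjecture has been settled as well [1]. In all these results the quantity to be balanced is linear in the signs.

Srivastav and Stangier [22] took up the quadratic case. They derandomized Azuma's inequality and obtained the discrepancy $O(d\sqrt n)$ for a quadratic form with zero diagonal and absolute row and column sums at most $d$. They asked whether such bounds are best possible, and for which matrices one can do better. To our knowledge, the general bounds available for systems of quadratic forms are still those satisfied by a random point, given by the inequalities of Azuma and Hanson–Wright [20].

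The purpose of this paper is to prove a quadratic counterpart of the linear theorems. The governing parameter comes from the *influence matrix* $(\mathbb E\langle\partial_jf,\partial_kf\rangle)_{j,k}$ of $f$. The error of a random point is governed by its trace $\Delta$. We show that the error of the best point is governed by its largest eigenvalue $\sigma^2$, which may be $n$ times smaller.

**Main result** (Theorem 3.10). *Let $f:\{-1,1\}^n\to\mathbb R^m$ be non-constant and of degree at most two, and let $\mathbb Ef$ be its mean under the uniform distribution. For every norm on $\mathbb R^m$,*

$$\min_x\|f(x)-\mathbb Ef\|\le C\sigma w\ln^{11/2}\frac{2\Delta}{\sigma^2},\qquad\text{and}\qquad \min_x\|f(x)-\mathbb Ef\|_\infty\le C\sigma\ln^{6}\frac{2\Delta}{\sigma^2}.$$

In particular, if $B_1,\dots,B_m$ are symmetric $n\times n$ matrices with $B_1^2+\dots+B_m^2\preceq I$, then some sign vector satisfies

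$$|x^TB_ix-\operatorname{tr}B_i|\le C\ln^6 2n\qquad\text{for all } i.$$

Under the same hypothesis a random sign vector can have error of order $\sqrt n$.

The result has three limitations. It loses logarithmic factors which the linear theorems do not lose. It concerns rounding the centre of the cube, not an arbitrary fractional point. Finally, our algorithm is randomized.

The closest earlier result involving the same parameter is due to Barvinok and Rudelson [5]. They showed that the equations $x^TB_ix=\operatorname{tr}B_i$ have an exact *real* solution if the $B_i$ are orthonormal and $\|\sum B_i^2\|_{op}\le\eta/m$ for a small constant $\eta$. We obtain approximate solutions in signs, without orthogonality or smallness assumptions. The general theorem has the following consequences.

The **Dependently Balancing Matrix** problem of [22] asks for signs which make a quadratic form small. For $m$ symmetric matrices with zero diagonal and operator norm at most $d$, we obtain the simultaneous bound $O(d\sqrt m\ln^62n)$.

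For **Spectral Sums** we show that every symmetric matrix has a single sign vector whose spectral measure counts the eigenvalues in every interval with error $O(\ln^72n)$.

For **Graph Bisection** we show that $m$ graphs of maximum degree at most $d$, on a common vertex set of even size $n$, have a bisection which cuts half of the edges of each graph up to $O(d\sqrt m\ln^62n)$.

The proof constructs a martingale which rounds half of the remaining variables in each round. The linear part of the rounding error is removed by moving the other half. This follows the walks of Bansal [3], Lovett and Meka [18] and the Gram–Schmidt walk [4], in a regularized form as in [12]. For quadratic functions a new difficulty appears: the correction correlates the coordinates, so the quadratic forms acquire a drift. We show by duality that a small change of the covariance cancels almost all of this drift, together with the quadratic fluctuation of the preceding round. This requires an estimate in the trace norm which is uniform over all linear combinations of the forms. We prove it by chaining, in the manner of Bourgain, Lindenstrauss and Milman [7].

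Section 2 contains definitions, examples and the known inequalities we use. Section 3 gives the algorithm and proves the main theorem. Section 4 contains the applications.

## 2 The Balancing Problem

The letter $C$ denotes absolute constants whose value may change from line to line. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$ are the operator, Frobenius and trace norms, $\langle X,Y\rangle=\operatorname{tr}X^TY$, and $X[U,V]$ is the submatrix with rows $U$ and columns $V$. The trace norm is dual to the operator norm, also within the symmetric matrices. We use freely that

$$\|XY\|_{tr}\le\|X\|_{op}\|Y\|_{tr},\qquad \|XY\|_{tr}\le\|X\|_F\|Y\|_F,\qquad \|X\|_F^2\le\|X\|_{op}\|X\|_{tr}.$$

Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, and put $w=\mathbb E\|g\|$ for a standard Gaussian vector $g$. Since $\mathbb E|\langle\theta,g\rangle|=\sqrt{2/\pi}\,|\theta|$, we have

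$$|\theta|\le2w\|\theta\|_*\qquad\text{and, by duality,}\qquad\|v\|\le2w|v|.\tag{1}$$

Running times refer to the unit-cost RAM over the reals, with square roots and coins of prescribed bias.

**Definition 2.1** *For $f:\{-1,1\}^n\to\mathbb R^m$ let $\partial_jf(x)$ be half the difference of the values of $f$ at $x_j=1$ and $x_j=-1$. The influence matrix of $f$ is*

$$M(f)=\big(\mathbb E\langle\partial_jf,\partial_kf\rangle\big)_{j,k\le n},$$

*with expectation over uniform $x$. Put $\sigma(f)^2=\|M(f)\|_{op}$ and $\Delta(f)=\operatorname{tr}M(f)$.*

For non-constant $f$ we have $1\le\Delta/\sigma^2\le n$. A map of degree at most two has the form

$$f_i(x)=\mathbb Ef_i+2c_i^Tx+x^TA_ix,\qquad\text{and then}\qquad M(f)=4\sum_{i=1}^m(c_ic_i^T+A_i^2),\tag{2}$$

where the $A_i$ are symmetric with zero diagonal. Parseval's identity gives $\Delta/2\le\mathbb E|f-\mathbb Ef|^2\le\Delta$.

Diagonals cause no difficulty. The expression $\|\sum B_iB_i^T\|_{op}^{1/2}$ is a norm on tuples of matrices, and it does not increase when each $B_i$ is replaced by its diagonal part. Removing the diagonals therefore at most doubles it. So for arbitrary symmetric $B_i$,

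$$f_i(x)=x^TB_ix\quad\text{has}\quad\mathbb Ef_i=\operatorname{tr}B_i\quad\text{and}\quad\sigma(f)\le4\Big\|\sum_iB_i^2\Big\|_{op}^{1/2}.\tag{3}$$

The following examples show the scope of the problem.

**Example 1** (Vector balancing). For $f(x,y)=\sum_jx_jy_jv_j$ the influence matrix is diagonal and $\sigma=\max_j|v_j|$. Thus our problem contains those of Komlós and Banaszczyk. Orthonormal $v_j$ and the Euclidean norm show that the factor $w$ is needed for general norms.

**Example 2** (Small influences do not suffice). Let $s=x_1+\dots+x_n$ and $f=(s,(s^2-n)/\sqrt n)$. Then $\mathbb Ef=0$, and all diagonal entries of $M(f)$ are at most $5$. Distinguishing $s^2\ge n/2$ from $s^2<n/2$ shows that $\|f(x)\|_\infty\ge\sqrt n/2\ge\sigma/5$ for every $x$. Hence the largest eigenvalue cannot be replaced by the largest diagonal entry.

**Example 3** (Degree four). Substitute $x_j=y_jz_j$ in Example 2. The partial derivatives become $z_j\partial_jf(x)$ and $z_jx_j\partial_jf(x)$. They are pairwise orthogonal, because $z$ is independent of $x$ and $\partial_jf$ does not depend on $x_j$. So now $\sigma^2\le5$, while the discrepancy is still at least $\sqrt n/2$. The main result therefore fails in degree four.

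We use the following known results.

**Proposition 2.2** *Let $k,u\ge1$.*

*(a) (Sudakov's inequality and its dual [17, Section 3.3].) The unit ball of $\|\cdot\|_*$ can be covered by at most $e^k$ sets of Euclidean diameter at most $Cw/\sqrt k$. For every seminorm $p$, the Euclidean unit ball can be covered by at most $e^k$ sets of $p$-diameter at most $C\,\mathbb Ep(g)/\sqrt k$.*

*(b) ([23, Section 4].) For symmetric $n\times n$ matrices, $\mathbb E\|\sum g_iA_i\|_{op}\le C\sqrt{\ln2n}\,\|\sum A_i^2\|_{op}^{1/2}$.*

*(c) (Matrix bounded differences [23, Corollary 7.5].) Let $Y$ be a symmetric $m\times m$ matrix depending on independent variables. Suppose that changing the $j$-th variable changes $Y$ by a matrix whose square is $\preceq Q_j$, where $Q_j$ is fixed. Then for $s>0$,*

$$\mathbb P\big(\lambda_{\max}(\mathbb EY-Y)\ge s\big)\le m\exp\Big(-\frac{s^2}{8\|\sum Q_j\|_{op}}\Big).$$

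*(d) (Hanson–Wright [20], and comparison with Gaussian sums [17, Chapters 4 and 6].) Let $\eta$ have independent centred coordinates bounded by $2$ in absolute value. For every square matrix $Q$, with probability at least $1-2e^{-u}$,*

$$|\eta^TQ\eta-\mathbb E\eta^TQ\eta|\le C(\sqrt u\,\|Q\|_F+u\|Q\|_{op}).$$

*For every matrix $Y$ with $m$ rows, $\mathbb E\|Y\eta\|\le Cw\|Y\|_{op}$.*

*(e) ([13].) Suppose $\mathbb Ee^{\langle v,x\rangle}\le e^{b|v|^2/2}$ for all $v$, and let $Q\succeq0$. Then $x^TQx\le3b(\operatorname{tr}Q+u\|Q\|_{op})$ with probability at least $1-e^{-u}$.*

*(f) (Decoupling [9].) Let $\psi_j$ be independent bounded random vectors with independent copies $\psi_j'$, and let $h_{jk}$ be bilinear maps into a finite-dimensional normed space. Then*

$$\mathbb E\Big\|\sum_{j\ne k}h_{jk}(\psi_j,\psi_k)\Big\|\le C\,\mathbb E\Big\|\sum_{j\ne k}h_{jk}(\psi_j,\psi_k')\Big\|.$$

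## 3 Compensated Rounding and Martingales

Until the end of the proof of Theorem 3.2 we assume that $f$ has the form (2), that $n$ exceeds a sufficiently large absolute constant, and that

$$\mathbb Ef=0,\qquad\sum_i(c_ic_i^T+A_i^2)\preceq I,\qquad w\le1,\qquad m\le n^3.\tag{4}$$

Formula (2) extends $f$ to $\mathbb R^n$, with $f(0)=0$. Let $J(x)$ be the $m\times n$ matrix with rows $(c_i+A_ix)^T$, and put $\mathcal A(Y)=(\langle A_i,Y\rangle)_{i\le m}$. Matrices indexed by subsets of $[n]=\{1,\dots,n\}$ are extended by zeros when necessary. Then

$$f(x+h)=f(x)+2J(x)h+\mathcal A(hh^T),\tag{5}$$

and $\mathcal A$ vanishes on diagonal matrices.

For $\theta\in\mathbb R^m$ put $A_\theta=\sum\theta_iA_i$, so that $\langle\theta,\mathcal A(Y)\rangle=\langle A_\theta,Y\rangle$. The Cauchy–Schwarz inequality and (4) give $\|A_\theta\|_{op}\le|\theta|$.

Our parameters are

$$\ell=\ln n,\qquad N=\lceil4\ell\rceil,\qquad\epsilon=10^{-5}\ell^{-2},\qquad\kappa=120\epsilon,$$

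$$L=C_1\ell^{3/2},\qquad\lambda=L^2\epsilon^{-2},\qquad D=C_2\ell^{5/2}\epsilon^{-2}.$$

The absolute constants $C_1,C_2\ge1$ are fixed in Lemmas 3.7 and 3.8.

**Definition 3.1** Algorithm ROUND

*(a) Initial Step.* Put $R_0=[n]$. For $t=0,\dots,N$ obtain $R_{t+1}$ from $R_t$ by keeping each element independently with probability $1/2$. Put $x_0=0\in\mathbb R^n$ and $\phi_0=0\in\mathbb R^m$.

*(b) Round $t$, for $t=0,\dots,N-1$.* Let $U=R_{t+1}$, $S=R_t\setminus U$ and $J=J(x_t)$. Let $J_U,J_S$ be the corresponding column submatrices, and put $G=J_UJ_U^T+\lambda I$. Stop with failure unless

$$|x_t(j)|\le\tfrac12\ \text{ and }\ |Je_j|\le L\ \text{ for all }j\in R_t,\qquad J_SJ_S^T\preceq32G.\tag{6}$$

Put

$$H=J_U^TG^{-1}J_S,\qquad T=J_U^TG^{-1}J_U,\qquad\Pi=I-T,\qquad\Omega=\operatorname{diag}(1-x_t(j)^2)_{j\in S}.$$

Carry out the following steps. The two minimizations are performed by a fixed deterministic rule, with additive error at most $1$.

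1. Choose $B\in\mathbb R^{U\times S}$ with $\|B\|_{op}\le7\epsilon$ to minimize $\|\mathcal A(\Pi B-H\Omega)\|$. Put $P=\Pi B\Omega^{-1}-H$.
2. Choose a symmetric $Z\in\mathbb R^{U\times U}$ with $\|Z\|_{op}\le\kappa$ to minimize $\|\phi_t+\mathcal A(P\Omega P^T+\Pi(\kappa I+Z)\Pi)\|$. Factor $\kappa I+Z=FF^T$.
3. For $j\in S$ choose independent signs $y_j$ with mean $x_t(j)$, and put $\xi_j=y_j-x_t(j)$. Independently choose $\gamma\in\{-1,1\}^U$ uniformly.
4. Let $\zeta_t$ equal $\xi$ on $S$, equal $P\xi+\Pi F\gamma$ on $U$, and vanish elsewhere. Put

$$x_{t+1}=x_t+\zeta_t,\qquad\phi_{t+1}=\mathcal A(\zeta_t\zeta_t^T-\mathbb E_t\zeta_t\zeta_t^T).$$

Here $\mathbb E_t$ is the expectation over the signs chosen in step 3.

*(c) Output $x_N$* if $R_N=\emptyset$, and report failure otherwise.

Round $t$ fixes the variables in $S$ at $\pm1$. The term $-H\xi$ corrects the linear error. The matrices $B$ and $Z$ cancel the resulting drift and the fluctuation $\phi_t$ left by the preceding round. If the algorithm stops, we define all further increments $\zeta_t$ to be zero. With this convention $(x_t)$ is a martingale, also conditionally on all the sets $R_s$.

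**Theorem 3.2** *Under the assumptions above, with probability at least $4/5$ ROUND outputs $x\in\{-1,1\}^n$ with $\|f(x)\|\le C\ell^{11/2}$.*

The proof needs six lemmata. The first two are deterministic statements about one round.

**Lemma 3.3** *If round $t$ is executed, then $\zeta_t=W\eta$ with $\eta=(\xi,\gamma)$, where $W$ is determined before step 3 and*

*(i) $\|W\|_{op}\le9$;*

*(ii) each row of $W$ with index in $U$ has squared length at most $250\epsilon$;*

*(iii) $\|JW\|_{op}\le8\sqrt\lambda$.*

**Proof.** By the definition of $G$ and by (6),

$$\|G^{-1/2}\|_{op}\le\lambda^{-1/2},\qquad\|G^{-1/2}J_U\|_{op}\le1,\qquad\|G^{-1/2}J_S\|_{op}\le6.\tag{7}$$

Hence $0\preceq T\preceq I$ and $\|H\|_{op}\le6$. Since $\frac34I\preceq\Omega\preceq I$, we have

$$\|P+H\|_{op}\le\|B\Omega^{-1}\|_{op}\le10\epsilon,\qquad\|P\|_{op}\le7.$$

Also $\|F\|_{op}^2\le2\kappa\le1$. This gives (i).

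Row $j$ of $H$ has length at most $6\lambda^{-1/2}|Je_j|\le6\epsilon$. So row $j$ of $W$ has squared length at most $(16\epsilon)^2+2\kappa\le250\epsilon$, which is (ii).

Finally, $J_S-J_UH=\lambda G^{-1}J_S$ and $J_U\Pi=\lambda G^{-1}J_U$. Therefore

$$J\zeta_t=\lambda G^{-1}J_S\,\xi+\lambda G^{-1}J_U(B\Omega^{-1}\xi+F\gamma),$$

and (iii) follows from (7). □

For $V\in\{S,U\}$ define the norm

$$\nu_V(\theta)=\|A_\theta[U,V]\|_{tr}+D\|\theta\|_*.$$

The first term measures how far a change of covariance can move $f$ in direction $\theta$. The second term accounts for the error that we accept.

**Lemma 3.4** *Suppose that round $t$ is executed and that for all $\theta\in\mathbb R^m$*

$$\|J_UA_\theta[U,V]\|_{tr}\le L\,\nu_V(\theta)\qquad(V\in\{S,U\}),\tag{8}$$

$$|\langle\theta,\phi_t\rangle|\le\epsilon\,\nu_U(\theta).\tag{9}$$

*Then $\|\phi_t+\mathcal A(\mathbb E_t\zeta_t\zeta_t^T)\|\le134\epsilon D+3$.*

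**Proof.** By (7), (8) and $L\lambda^{-1/2}=\epsilon$,

$$\|TA_\theta[U,V]\|_{tr}\le\epsilon\nu_V(\theta),\qquad\|H^TA_\theta[U,V]\|_{tr}\le6\epsilon\nu_V(\theta).\tag{10}$$

*Step 1: The choice of $B$.* Write $A=A_\theta[U,S]$. The compact convex set

$$\{\mathcal A(\Pi B)+v:\ \|B\|_{op}\le7\epsilon,\ \|v\|\le7\epsilon D\}$$

has the support function $7\epsilon(\|\Pi A\|_{tr}+D\|\theta\|_*)$. By (10) this is at least $7\epsilon(1-\epsilon)\nu_S(\theta)\ge6\epsilon\nu_S(\theta)$. On the other hand,

$$\langle\theta,\mathcal A(H\Omega)\rangle=\langle H^TA,\Omega\rangle\le6\epsilon\nu_S(\theta).$$

By the separation theorem $\mathcal A(H\Omega)$ lies in the set. Since $P\Omega=\Pi B-H\Omega$, the chosen $B$ gives $\|\mathcal A(P\Omega)\|\le7\epsilon D+1$.

*Step 2: The choice of $Z$.* Now write $A=A_\theta[U,U]$. By (10) and $\|P+H\|_{op}\le10\epsilon$,

$$|\langle A,P\Omega P^T\rangle|\le7\|P^TA\|_{tr}\le112\epsilon\nu_U(\theta).$$

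Since $\operatorname{tr}A=0$ and $\Pi^2=I-T-\Pi T$, we also have $|\langle A,\Pi^2\rangle|\le2\epsilon\nu_U(\theta)$. Together with (9), this shows that the vector $z=\phi_t+\mathcal A(P\Omega P^T+\kappa\Pi^2)$ satisfies

$$|\langle\theta,z\rangle|\le114\epsilon\nu_U(\theta).$$

The compact convex set

$$\{\mathcal A(\Pi Z\Pi)+v:\ Z=Z^T,\ \|Z\|_{op}\le\kappa,\ \|v\|\le\kappa D\}$$

has the support function $\kappa(\|\Pi A\Pi\|_{tr}+D\|\theta\|_*)$. As $\Pi A\Pi=A-TA-\Pi AT$, this is at least $\kappa(1-2\epsilon)\nu_U(\theta)\ge114\epsilon\nu_U(\theta)$. So the set contains $-z$, and the chosen $Z$ gives $\|z+\mathcal A(\Pi Z\Pi)\|\le120\epsilon D+1$.

*Step 3: The covariance.* The $S\times S$ block of $\mathbb E_t\zeta_t\zeta_t^T$ is the diagonal matrix $\Omega$. The two mixed blocks are $P\Omega$ and its transpose. The $U\times U$ block is $P\Omega P^T+\Pi(\kappa I+Z)\Pi$. Hence

$$\phi_t+\mathcal A(\mathbb E_t\zeta_t\zeta_t^T)=2\mathcal A(P\Omega)+z+\mathcal A(\Pi Z\Pi),$$

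and the assertion follows. □

It remains to show that (6), (8) and (9) are likely. The next lemma passes from an estimate for one $\theta$ to an estimate for all $\theta$. Its point is that each of the two inequalities in Proposition 2.2(a) gains a factor $k^{-1/2}$, and together they pay for an exponential tail.

**Lemma 3.5** *Let $a$ be a fixed seminorm on $\mathbb R^m$ with $a(\theta)\le n|\theta|$. Let $X$ be a random seminorm such that for all $\theta$ and all $u\ge1$*

$$\mathbb P\big(X(\theta)>a(\theta)+u\|A_\theta\|_{op}+\sqrt{u\ell}\,|\theta|\big)\le2e^{-u}.$$

*Then with probability at least $1-n^{-3}$,*

$$X(\theta)\le C\ell\,\big(a(\theta)+\sqrt\ell\,\|\theta\|_*\big)\qquad\text{for all }\theta.$$

**Proof.** Let $\Theta=\{\theta:a(\theta)+\sqrt\ell\,\|\theta\|_*\le\sqrt\ell\}$. By homogeneity it suffices to prove $X\le C\ell^{3/2}$ on $\Theta$. This set lies in the unit ball of $\|\cdot\|_*$, and by (1) in the Euclidean ball of radius $2$.

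For $k\ge1$, Sudakov's inequality partitions $\Theta$ into at most $e^k$ sets of Euclidean diameter at most $C/\sqrt k$. Each lies in a ball of that radius. Apply the dual inequality to these balls with the seminorm $\|A_\theta\|_{op}$, whose Gaussian mean is at most $C\sqrt\ell$ by Proposition 2.2(b). We obtain a partition of $\Theta$ into at most $e^{2k}$ cells such that any two points of one cell satisfy

$$|\theta-\theta'|\le\frac C{\sqrt k},\qquad\|A_{\theta-\theta'}\|_{op}\le\frac{C\sqrt\ell}k.\tag{11}$$

Put $k_s=2^s\ell$ for $s=0,\dots,q$, where $q\le C\ell$ is the first index with $k_q\ge n^6$. For each $s$ take the partition with $k=k_s$, and fix a point in each cell. Let $\pi_s(\theta)$ be the chosen point in the cell of $\theta$. Define

$$\delta_0=\pi_0(\theta),\qquad\delta_s=\pi_s(\theta)-\pi_{s-1}(\theta)\quad(s\ge1).$$

As $\theta$ ranges over $\Theta$, the vector $\delta_s$ takes at most $e^{3k_s}$ values, and $a(\delta_s)\le2\sqrt\ell$.

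Apply the hypothesis to all these values with $u=8k_s$, and to the $m$ coordinate vectors $e_i$ with $u=8\ell$. The total failure probability is at most $2\sum_se^{-5k_s}+2mn^{-8}\le n^{-3}$. Outside this event, (11) gives

$$X(\delta_0)\le C\ell,\qquad X(\delta_s)\le C\sqrt\ell\quad(1\le s\le q),\qquad X(e_i)\le Cn.$$

The last bound yields $X(\theta-\pi_q(\theta))\le Cn\sqrt m\,|\theta-\pi_q(\theta)|\le C$. The triangle inequality now gives $X(\theta)\le C\ell^{3/2}$ on $\Theta$. □

**Lemma 3.6** *Let $R\subseteq[n]$, and let the random set $R'$ contain the elements of $R$ independently. Let $\Gamma(V)$, $V\subseteq R$, and $\Gamma_j$, $j\in R$, be positive semidefinite $m\times m$ matrices such that, for some $\rho>0$ and all $V,j$,*

$$0\preceq\Gamma(V\cup\{j\})-\Gamma(V\setminus\{j\})\preceq\Gamma_j\preceq\rho I,\qquad\sum_j\Gamma_j\preceq2\Gamma(R),\qquad\mathbb E\Gamma(R')\succeq\tfrac1{16}\Gamma(R).$$

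*If $\mu\ge2^{17}\rho\ell$, then $\Gamma(R)\preceq32(\Gamma(R')+\mu I)$ with probability at least $1-n^{-3}$.*

**Proof.** Put $K=(\Gamma(R)+\mu I)^{-1/2}$ and $Y=K(\Gamma(R')+\mu I)K$. Then $\mathbb EY\succeq I/16$. Changing the membership of $j$ changes $Y$ by $\pm Y'$, where $0\preceq Y'\preceq K\Gamma_jK\preceq(\rho/\mu)I$. Hence

$$(Y')^2\preceq(\rho/\mu)Y'\preceq(\rho/\mu)K\Gamma_jK.$$

The sum of the right-hand sides is $\preceq(2\rho/\mu)I$. By Proposition 2.2(c), $Y\succeq I/32$ except with probability $m\exp(-2^{-14}\mu/\rho)\le n^{-3}$. This implies the assertion. □

**Lemma 3.7** *If $C_1$ is large enough, then for each $t<N$, with probability at least $1-3n^{-3}$, inequality (8) holds for all $\theta$ and $|J(x_t)e_j|\le L$ holds for all $j$.*

**Proof.** Condition on all the sets $R_s$. In each round the coordinates of $\eta$ are independent and centred, and each lies in an interval of length $2$. Hoeffding's lemma gives

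$$\mathbb E_se^{\langle v,\zeta_s\rangle}\le e^{|W^Tv|^2/2}.\tag{12}$$

By Lemma 3.3(i), it follows that $\mathbb Ee^{\langle v,x_t\rangle}\le e^{81N|v|^2/2}$ for all $v$.

Fix a matrix $Y$ with $n$ rows. Its singular value decomposition gives $Y=(YY^T)^{1/4}Y_1$ with $\|Y_1\|_F^2=\|Y\|_{tr}$. We have $\|J(0)\|_{op}\le1$ by (4), and $J(x)-J(0)$ has the rows $(A_ix)^T$. Therefore

$$\|J(x)Y\|_{tr}\le\|Y\|_{tr}+\big(x^TQx\cdot\|Y\|_{tr}\big)^{1/2},\qquad Q=\sum_iA_i(YY^T)^{1/2}A_i.$$

By (4), $\operatorname{tr}Q\le\|Y\|_{tr}$ and $\|Q\|_{op}\le\|Y\|_{op}$. Proposition 2.2(e) shows that, with probability at least $1-e^{-u}$,

$$\|J(x_t)Y\|_{tr}\le C_3\sqrt\ell\,(\|Y\|_{tr}+u\|Y\|_{op})\tag{13}$$

for an absolute constant $C_3$.

Taking $Y=e_j$ and $u=4\ell$ bounds all columns by $C\ell^{3/2}$, except with probability $n^{-3}$. Taking $Y=A_\theta[U,V]$ shows that Lemma 3.5 applies to

$$X(\theta)=\frac{\|J_UA_\theta[U,V]\|_{tr}}{C_3\sqrt\ell},\qquad a(\theta)=\|A_\theta[U,V]\|_{tr}.$$

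Since $D\ge\sqrt\ell$, its conclusion gives (8) for each of the two choices of $V$, provided $C_1$ is large enough. □

**Lemma 3.8** *If $C_2$ is large enough, then for each $t\le N$, with probability at least $1-2n^{-3}$, inequality (9) holds for all $\theta$, where $U=R_{t+1}$.*

**Proof.** As $\phi_0=0$, let $t\ge1$ and put $R=R_{t-1}$. Given $R$, the set $U$ contains its elements independently with probability $1/4$. Let $a_{jk}\in\mathbb R^m$ be the vector of the $(j,k)$ entries of the $A_i$, and put

$$\Gamma(V)=\sum_{j,k\in V}a_{jk}a_{jk}^T,\qquad\Gamma_j=2\sum_{k\in R}a_{jk}a_{jk}^T.$$

By (4), $\operatorname{tr}\Gamma_j\le2$. Since $a_{jj}=0$, we have $\mathbb E\Gamma(U)=\Gamma(R)/16$. So Lemma 3.6 applies with $\rho=2$. With probability at least $1-n^{-3}$ it gives

$$\|A_\theta[R,R]\|_F^2\le32\|A_\theta[U,U]\|_F^2+C\ell|\theta|^2\qquad\text{for all }\theta.\tag{14}$$

Condition on all the sets, assuming (14), and on the rounds before round $t-1$. If round $t-1$ is not executed, then $\phi_t=0$. Otherwise

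$$\langle\theta,\phi_t\rangle=\eta^TQ\eta-\mathbb E\eta^TQ\eta,\qquad Q=W^TA_\theta[R,R]W.$$

For $0<\alpha\le1$ we have

$$\sqrt u\,\|A_\theta[U,U]\|_F\le\alpha\|A_\theta[U,U]\|_{tr}+\alpha^{-1}u\|A_\theta\|_{op}.$$

Combine this with (14), Lemma 3.3(i) and the Hanson–Wright inequality. With probability at least $1-2e^{-u}$,

$$|\langle\theta,\phi_t\rangle|\le C_4\big(\alpha\|A_\theta[U,U]\|_{tr}+\alpha^{-1}u\|A_\theta\|_{op}+\sqrt{u\ell}\,|\theta|\big).$$

Thus Lemma 3.5 applies to $X(\theta)=\alpha|\langle\theta,\phi_t\rangle|/C_4$ and $a(\theta)=\alpha^2\|A_\theta[U,U]\|_{tr}$. Except with probability $n^{-3}$, it gives

$$|\langle\theta,\phi_t\rangle|\le C_5\ell\,\big(\alpha\|A_\theta[U,U]\|_{tr}+\alpha^{-1}\sqrt\ell\,\|\theta\|_*\big)\qquad\text{for all }\theta.$$

Here $C_4,C_5\ge1$ are absolute constants. The choice $\alpha=\epsilon/(C_5\ell)$ and $C_2=C_5^2$ gives (9). □

**Proof of Theorem 3.2.** We first bound the probability of failure.

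Condition on all the sets and let $j\in R_t$. Then $j$ belonged to $U$ in all earlier rounds. By (12), Lemma 3.3(ii) and the exponential Markov inequality,

$$\mathbb P\big(|x_t(j)|>\tfrac12\big)\le2\exp\Big(-\frac1{2000N\epsilon}\Big)\le2n^{-10}.$$

The second condition in (6) is covered by Lemma 3.7.

For the third condition, note that the rounds before round $t$ use only $R_0,\dots,R_t$. Given these sets and $x_t$, the set $U$ is therefore a uniformly random subset of $R_t$. If the columns of $J$ have length at most $L$, apply Lemma 3.6 with

$$\Gamma(V)=J_VJ_V^T,\qquad\Gamma_j=(Je_j)(Je_j)^T,\qquad\rho=L^2,\qquad\mu=\lambda.$$

It gives $J_SJ_S^T\preceq\Gamma(R_t)\preceq32G$ with probability at least $1-n^{-3}$.

Finally, $\mathbb P(R_N\ne\emptyset)\le n2^{-N}\le1/n$. Altogether, with probability at least $1-C/n$, the following hold: all rounds are executed, $R_N=\emptyset$, (8) holds for all $t<N$, and (9) holds for all $t\le N$.

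On this event $x_N$ is a sign vector. Since $R_{N+1}=\emptyset$, inequality (9) gives $\|\phi_N\|\le\epsilon D$. By (5),

$$f(x_{t+1})-\phi_{t+1}=f(x_t)-\phi_t+2J(x_t)\zeta_t+\big(\phi_t+\mathcal A(\mathbb E_t\zeta_t\zeta_t^T)\big).$$

Summing over $t$ and using Lemma 3.4, we obtain

$$\|f(x_N)\|\le\epsilon D+N(134\epsilon D+3)+2\sum_{t<N}\|J(x_t)\zeta_t\|.$$

By Lemma 3.3(iii) and Proposition 2.2(d), the last sum has unconditional expectation at most $CN\sqrt\lambda$. With probability at least $9/10$ it is at most ten times this bound. Since $N=O(\ell)$, $\epsilon D=O(\ell^{9/2})$ and $\sqrt\lambda=O(\ell^{7/2})$, the theorem follows. □

In the next step we replace $n$ in the logarithm by $\Delta/\sigma^2$. For this we identify variables at random, up to sign. The random matrix and its second moment calculation come from sparse subspace embeddings [8], [19].

**Lemma 3.9** *Let $f$ be non-constant and of degree at most two. Put $r=\Delta(f)/\sigma(f)^2$ and $n'=\lceil r^2\rceil$. Let $\Psi$ be an $n\times n'$ matrix whose rows are independent and uniform on $\{\pm e_1,\dots,\pm e_{n'}\}$. With probability at least $9/10$, the map $\tilde f(y)=f(\Psi y)$ on $\{-1,1\}^{n'}$ satisfies*

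$$\sigma(\tilde f)\le C\sigma(f),\qquad|\mathbb E\tilde f-\mathbb Ef|\le C\sigma(f).$$

**Proof.** Scale $f$ so that $\sum(c_ic_i^T+A_i^2)$ has operator norm $1$ and trace $r$. The matrix $\Psi\Psi^T$ has unit diagonal. Its entries $\tau_{jk}$, $j<k$, are centred and uncorrelated, with variance $1/n'$. So for fixed matrices $Y_j$ of equal shape,

$$\mathbb E\Big\|\sum_{j\ne k}\tau_{jk}Y_jY_k^T\Big\|_F^2\le\frac2{n'}\Big(\sum_j\|Y_j\|_F^2\Big)^2.\tag{15}$$

For fixed $Q\succeq0$, taking $Y_j=Q^{1/2}e_j$ gives

$$\mathbb E\|\Psi^TQ\Psi\|_{op}=\mathbb E\|Q^{1/2}\Psi\Psi^TQ^{1/2}\|_{op}\le\|Q\|_{op}+\frac{\sqrt2}r\operatorname{tr}Q.\tag{16}$$

For $Q=\sum c_ic_i^T$ the right-hand side is at most $1+\sqrt2$. This handles the linear part of $\tilde f$.

For the quadratic part, let $\Psi'$ be an independent copy of $\Psi$, and put $Q'=\sum_iA_i\Psi'\Psi'^TA_i$. Then $\mathbb E\operatorname{tr}Q'\le r$. Inequality (15) with $Y_j=(A_1e_j,\dots,A_me_j)$ gives $\mathbb E\|Q'\|_{op}\le1+\sqrt2$. By (16),

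$$\mathbb E\Big\|\sum_i(\Psi^TA_i\Psi')(\Psi^TA_i\Psi')^T\Big\|_{op}=\mathbb E\|\Psi^TQ'\Psi\|_{op}\le1+2\sqrt2.$$

The $A_i$ have zero diagonal, so Proposition 2.2(f) applies to the rows of $\Psi$, with the norm $\|\sum B_iB_i^T\|_{op}^{1/2}$ on tuples. It gives $\mathbb E\|\sum_i(\Psi^TA_i\Psi)^2\|_{op}^{1/2}\le C$. By (2) and (3), the expectation of $\sigma(\tilde f)$ is at most $C$.

Finally, $\mathbb E\tilde f_i-\mathbb Ef_i=\sum_{j\ne k}\tau_{jk}(A_i)_{jk}$. The mean squared length of this vector is $(2/n')\sum_i\|A_i\|_F^2\le2$. Markov's inequality completes the proof. □

**Theorem 3.10** *Let $f:\{-1,1\}^n\to\mathbb R^m$ be non-constant and of degree at most two, with $n$ and $m$ arbitrary. Put $\sigma=\sigma(f)$ and $\Delta=\Delta(f)$.*

*(a) For every norm on $\mathbb R^m$ there is an $x\in\{-1,1\}^n$ with*

$$\|f(x)-\mathbb Ef\|\le C\,\sigma\,\mathbb E\|g\|\,\ln^{11/2}(2\Delta/\sigma^2).$$

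*(b) There is an $x\in\{-1,1\}^n$ with*

$$\|f(x)-\mathbb Ef\|_\infty\le C\,\sigma\ln^6(2\Delta/\sigma^2).$$

*Given the coefficients of $f$, a randomized algorithm finds a point as in (b) with probability at least $1/2$, in time polynomial in $n$ and $m$.*

**Proof.** Pass to $\tilde f$ as in Lemma 3.9. Note that $\Psi y$ is a sign vector whenever $y$ is, and that $\ln2n'\le2\ln2r$. The shift of the mean has norm at most $C\sigma w$ by (1), and maximum norm at most $C\sigma$. So it suffices to balance $\tilde f$ around its own mean.

Let $s=C\sigma$ be the upper bound on $\sigma(\tilde f)$. The map $\tilde f$ has at most $n'^2$ non-constant monomials, and $\mathbb E|\tilde f-\mathbb E\tilde f|^2\le n's^2$. By the Cauchy–Schwarz inequality, $|\tilde f(y)-\mathbb E\tilde f|\le n'^{3/2}s$ for every $y$. This settles both assertions for bounded $n'$, so let $n'$ be large.

(a) The values of $\tilde f-\mathbb E\tilde f$ lie in a subspace of dimension at most $n'^2$. Passing to orthonormal coordinates in this subspace preserves the influence matrix. By Jensen's inequality it does not increase $w$. After dividing the map by $s$ and the norm by $w$, we have (4) with $n'$ in place of $n$. Theorem 3.2 gives the assertion.

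(b) A component of $\tilde f$ with variance at most $s^2/n'^2$ is everywhere within $s$ of its mean and may be discarded. At most $n'^3$ components remain. For these the maximum norm has $w\le\sqrt{2\ln(2n'^3)}$. After scaling, Theorem 3.2 gives the bound $Cs\ln^6n'$.

The success probability is at least $\frac9{10}\cdot\frac45>\frac12$. For the scaling it suffices to know $\sigma$ within a factor of two, and this can be found by bisection with tests for positive semidefiniteness. Steps 1 and 2 of ROUND minimize the maximum norm of an affine function over a ball of the operator norm. All radii and Lipschitz constants are polynomially bounded, so the ellipsoid method [10] achieves the required accuracy in polynomial time. The remaining operations are linear algebra and coin tosses. □

By (3) and $\Delta/\sigma^2\le n$, we obtain the form used in the applications.

**Corollary 3.11** *For all symmetric $n\times n$ matrices $B_1,\dots,B_m$ there is an $x\in\{-1,1\}^n$, which can be found in randomized polynomial time, with*

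$$\max_i|x^TB_ix-\operatorname{tr}B_i|\le C\Big\|\sum_iB_i^2\Big\|_{op}^{1/2}\ln^62n.$$

## 4 Applications

### Balancing matrices

For a symmetric matrix with zero diagonal and absolute row sums at most $d$, the method of [22] gives $|x^TAx|=O(d\sqrt n)$. For $m$ such matrices it gives $O(d\sqrt{n\ln2m})$. These matrices have operator norm at most $d$, so part (i) below replaces $\sqrt n$ by $\sqrt m$, up to logarithmic factors. Part (ii) rounds a solution of the semidefinite relaxation considered in [5] to rank one.

**Theorem 4.1** *Let $B_1,\dots,B_m$ be symmetric $n\times n$ matrices.*

*(i) If all $B_i$ have zero diagonal and operator norm at most $d$, then there is an $x\in\{-1,1\}^n$ with $|x^TB_ix|\le Cd\sqrt m\ln^62n$ for all $i$.*

*(ii) For every $X\succeq0$ there is a $z\in\mathbb R^n$ with*

$$\max_i|z^TB_iz-\langle B_i,X\rangle|\le C\|X\|_{op}\Big\|\sum_iB_i^2\Big\|_{op}^{1/2}\ln^62n.$$

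**Proof.** In (i) we have $\sum B_i^2\preceq md^2I$, and Corollary 3.11 applies. For (ii), apply the corollary to the matrices $X^{1/2}B_iX^{1/2}$ and put $z=X^{1/2}x$. The sum of their squares has operator norm at most $\|X\|_{op}^2\|\sum B_i^2\|_{op}$. □

### Spectral sums

Hutchinson's estimator [14] approximates $\operatorname{tr}B$ by $x^TBx$ with random signs. For an orthogonal projection with constant diagonal $1/2$, its standard deviation is $\sqrt{n/2}$. A vector chosen with knowledge of the matrices is far more accurate.

**Theorem 4.2** *(i) If $B_1,\dots,B_m$ are positive semidefinite $n\times n$ matrices with $\sum B_i\preceq I$, then there is an $x\in\{-1,1\}^n$ with $|x^TB_ix-\operatorname{tr}B_i|\le C\ln^62n$ for all $i$.*

*(ii) For every orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$ there is an $x\in\{-1,1\}^n$ with*

$$\Big|\sum_{k\le s}\langle x,u_k\rangle^2-s\Big|\le C\ln^72n\qquad(s=1,\dots,n).$$

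**Proof.** (i) follows from $B_i^2\preceq B_i$ and Corollary 3.11.

For (ii) let $h=\lceil\log_2n\rceil$. For each $a=0,\dots,h$ partition $[n]$ into consecutive intervals of length $2^a$, the last of which may be shorter. To each interval attach the orthogonal projection onto the span of the corresponding $u_k$. The squares of all these projections sum to $(h+1)I$. By (3), the associated quadratic map has $\sigma\le4\sqrt{h+1}$.

Write each initial segment of $[n]$ as a disjoint union of at most $h+1$ of the intervals. Define the norm of a vector as the maximum of the absolute values of its coordinates and of the $n$ corresponding sums. This is a maximum of $O(n)$ linear forms of Euclidean length at most $\sqrt{h+1}$, so $w\le C\ln2n$. Theorem 3.10(a) gives the exponent $\frac12+1+\frac{11}2=7$. □

**Remark** Let the $u_k$ be the eigenvectors of a symmetric matrix $A$, ordered by eigenvalue. The error in (ii) vanishes at $s=n$. Summation by parts therefore shows that the same $x$ satisfies

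$$|x^T\psi(A)x-\operatorname{tr}\psi(A)|\le C\operatorname{Var}(\psi)\ln^72n$$

for every function $\psi$ of finite total variation $\operatorname{Var}(\psi)$.

### Simultaneous graph bisection

Kühn and Osthus [16] showed that $m$ graphs $(V,E_i)$ have a common bipartition which cuts at least $|E_i|/2-\sqrt{m|E_i|/2}$ edges of each. They also note that, by a result of Bollobás and Scott [6], the error can be bounded by some function of $m$ and the maximum degree. We obtain a two-sided estimate for exact bisections which is linear in the degree.

**Theorem 4.3** *Let $(V,E_1),\dots,(V,E_m)$ be graphs of maximum degree at most $d\ge1$, where $n=|V|\ge4$ is even. There is a bisection of $V$ which for every $i$ cuts a number of edges of $E_i$ within $Cd\sqrt m\ln^62n$ of $|E_i|/2$.*

**Proof.** Let $A_i$ be the adjacency matrices. The sign vector $x$ cuts exactly $|E_i|/2-x^TA_ix/4$ edges of $E_i$.

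Partition $V$ into pairs uniformly at random, and let $Y_i$ be the number of pairs which are edges of $E_i$. Since $|E_i|\le dn/2$,

$$\mathbb EY_i^2\le\frac{|E_i|}{n-1}+\frac{|E_i|^2}{(n-1)(n-3)}\le Cd^2.$$

Fix a pairing with $\sum Y_i^2\le Cmd^2$. Let $\Psi$ be the $n\times(n/2)$ matrix with a column $e_u-e_v$ for each pair $\{u,v\}$. For every sign vector $y$, the vector $\Psi y$ describes a bisection. The matrices $B_i=\Psi^TA_i\Psi$ satisfy $\|B_i\|_{op}\le2d$ and $|\operatorname{tr}B_i|=2Y_i\le Cd\sqrt m$. Corollary 3.11 completes the proof. □

## 5 Concluding Remarks

(a) We know of no example in which the logarithmic factors of Theorem 3.10 are needed. Does $\sum B_i^2\preceq I$ imply $\max_i|x^TB_ix-\operatorname{tr}B_i|=O(1)$ for some sign vector? By Example 1, a positive answer would contain the theorem of [11] up to the value of the constant.

(b) Can ROUND be derandomized in polynomial time? Lemma 3.5 uses a union bound over exponentially many events, so the pessimistic estimators of [22] do not apply directly.

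(c) The influence matrix controls the discrepancy in degree two, but not in degree four. Degree three remains open.
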